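\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[ruled,lined,algo2e]{algorithm2e}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global acceleration of gradient-type fixed point iterations\\ in unknown coordinates}
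\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson acceleration uses nothing but evaluations of a fixed point mapping, and its globalized versions guarantee the rate of the underlying iteration. We ask when such evaluations suffice for a faster global rate. The mappings considered are convex Bregman proximal gradient steps, with a kernel whose Hessian is bounded above and below, written in unknown bi-Lipschitz coordinates. If the Jacobian of the coordinate change and the Hessian of the kernel are uniformly continuous, one parameter-free extrapolation scheme improves the best residual after $k$ evaluations from $O(k^{-1})$ to $O(k^{-2+\eta})$, for every $\eta>0$. If the mapping is also a contraction with factor $c$, the scheme needs $O((1-c)^{-1/2-\eta}\log(1/\varepsilon))$ evaluations. The constants depend on $\eta$, the distortion, the modulus of continuity and the initial distance, but not on the dimension or on $c$. The modulus of continuity is indispensable. Without it, no deterministic method improves on the order $k^{-1}$, even in the plane and for distortion arbitrarily close to one.
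\end{abstract}

\noindent\textbf{Keywords:} fixed point problem, Anderson acceleration, extrapolation, global convergence rate, change of variables, oracle complexity.

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 65H10, 65B05, 65K10, 90C25

\section{Introduction}
We study the equation
\[
u=G(u),\qquad u\in\R^n,
\]
when $G:\R^n\to\R^n$ is accessible only through its values. We write $F(u):=G(u)-u$ for the residual and $\|\cdot\|$ for the Euclidean norm. The Picard iteration $u_{k+1}=G(u_k)$ has a useful invariance: after any change of variables it produces the same points. Extrapolation methods form affine combinations of earlier points, and so they are invariant only under affine changes. For example, if $G$ is a proximal gradient step, the methods of Nesterov \cite{N83} and of Beck and Teboulle \cite{BT} accelerate it globally using only its values. Their analysis no longer applies when the same iteration is expressed in other variables.

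Anderson acceleration (AA) \cite{A} is the standard extrapolation method when little is known about $G$. Toth and Kelley \cite{TK} proved its local convergence for smooth contractions under a bound on the coefficients. Improvements over the Picard iteration have been established near a solution or for nearly linear mappings; see \cite{EPRX,LZ} for AA and \cite{BTA,SAB} for constrained and regularized variants. Far from a solution AA can cycle \cite{MJ}, and Quartz et al. \cite{QLD} showed that with memory $m\ge2$ it can diverge for every positive contraction factor. Safeguards restore convergence \cite{MJ,ZOB}. Our starting point is the method GlobAA($m$) of Bian and Li \cite{BL}, which needs to know neither the contraction factor $c$ nor whether $G$ is contractive. Its residuals tend to zero for nonexpansive mappings with a fixed point. For contractions, assuming differentiability at the fixed point and bounded coefficients, its $r$-factor is at most $c$. These guarantees do not improve on the underlying iteration. They leave open whether a method that knows so little can accelerate globally.

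Results on accelerated first-order methods do not settle this question. Accelerated Bregman methods \cite{HRX} need the kernel and the gradient separately, and for general kernels no acceleration is possible \cite{DTAB}. One may try to treat an unknown geometry as an error in the gradient. The accelerated rate is known to survive relative errors of size $\kappa^{-1/2}$ \cite{K23} and $\kappa^{-1/4}$ \cite{VTG}, where $\kappa$ is the condition number, while a fixed relative error rules out the exact rate $\sqrt\kappa$ for the methods considered in \cite{VG}. An unknown change of variables produces errors that do not shrink with $\kappa$. It also displaces every extrapolated point, so the objective need not be convex in the variables that the method sees.

The main contribution of this paper is an answer for mappings of the form
\[
G=\Phi^{-1}\circ T\circ\Phi .
\]
Here $T$ is a Bregman proximal gradient step for a convex problem, its kernel $h$ has a Hessian bounded above and below, and $\Phi$ is bi-Lipschitz. The objective, $h$ and $\Phi$ are all unknown, and $G$ need not be differentiable or nonexpansive.
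\begin{itemize}
\item If $\Phi'$ and $\nabla^2h$ are uniformly continuous, then a single parameter-free algorithm reduces the best residual to $O(k^{-2+\eta})$ in $k$ evaluations, for every $\eta>0$ and however large the distortion. If $G$ is also a contraction, it reaches residual $\varepsilon$ in $O((1-c)^{-1/2-\eta}\log(1/\varepsilon))$ evaluations (Theorem~\ref{main}). Up to $\eta$, these exponents are optimal even when the coordinates are known.
\item If no modulus of continuity is prescribed, then no deterministic method improves on the order $k^{-1}$ of the Picard iteration (Theorem~\ref{lower}). This holds in $\R^2$, for smooth $\Phi$ with distortion arbitrarily close to one. It covers AA with any memory and any deterministic safeguard.
\end{itemize}

Several ingredients are borrowed. Each level of our algorithm is an accelerated method applied to a Moreau envelope, as in \cite{G92}, and its analysis follows \cite{DGN,N13}. Nesting an acceleration over scales is familiar from multilevel preconditioning \cite{AV} and telescopic projective integration \cite{GK}. The main difficulty is to keep errors from multiplying across the levels, which is done by the variance estimate of Lemma~\ref{variance}. The lower bound combines the ball construction of Jerrard \cite{Je} and Sandier \cite{Sa} with the observation of John \cite{Jo} that small strain allows large rotation.

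Section~\ref{sec2} presents the algorithm. Subsection~\ref{sec21} analyzes its recursion in a model setting, subsection~\ref{sec22} shows that the model is valid locally, and subsection~\ref{sec23} derives the global rates. Section~\ref{sec3} contains the lower bound.

\section{Global Extrapolation Algorithm}\label{sec2}
We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$. For an integer $q\ge3$, put
\[
\tau=q^7,\qquad t_l=q^{l-3}/4\quad(l\ge0).
\]
Starting from $A_0=0$, define $a_i>0$, $A_i$ and $B_i$ by
\[
B_i=1+\frac{A_i}{q-1},\qquad A_i=A_{i-1}+a_i,\qquad 2a_i^2=A_iB_{i-1},
\]
and let $N$ be the first index with $A_N\ge q^5$. If $A_i\ge2a_i$, then $A_i\le 2A_{i-1}$, and hence $(A_i/a_i)^2=2A_i/B_{i-1}\le4q$. It follows that
\begin{equation}\label{coef}
A_i\le2\sqrt q\,a_i,\qquad a_i\le\sqrt q\,B_{i-1},\qquad N\lesssim\sqrt q\log q .
\end{equation}
The recursion below uses $G$ through the vector
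\begin{equation}\label{Y}
Y(u):=u-\tilde u_{\tau^2},\qquad\text{where}\quad \tilde u_0=u,\quad \tilde u_{j+1}=\frac{u+\tau G(\tilde u_j)}{1+\tau}.
\end{equation}

\begin{algorithm2e}[htbp]
\caption{Global Extrapolation Algorithm}\label{alg}
\DontPrintSemicolon
\KwIn{$u_0\in\R^n$.}
\textbf{Recursion $\Rec_l(v,u)$}, for given $q$, with center $v$ and guess $u$:\;
\Indp
if $l=0$, return $Y(u)$;\;
set $w_0=z_0=u+(v-u)/q$;\;
\For{$i=1,\dots,N$}{
$v_i=(A_{i-1}w_{i-1}+a_iz_{i-1})/A_i$,\quad $u^i=v_i-(v-v_i)/(q-1)$;\;
$Y^i=\Rec_{l-1}(v_i,u^i)$;\;
$z_i=\big(B_{i-1}z_{i-1}+a_iv/(q-1)-a_it_{l-1}Y^i\big)/B_i$,\quad $w_i=(A_{i-1}w_{i-1}+a_iz_i)/A_i$;\;
}
return $\sum_{i=1}^Na_iY^i/A_N$.\;
\Indm
\textbf{Step of level $l$:} replace $u$ by $u^+=u-t_l\Rec_l(u,u)$.\;
\textbf{Process $\Pi_{q,L}$}, for $q\ge3$ and $L\ge5$, with $M=\lceil\log q\rceil^L$: starting at $u_0$, take $M$ Picard steps, then $M$ steps of each level $5,\dots,L-1$, then steps of level $L$ forever.\;
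\textbf{Main loop:} for $k=1,2,\dots$, advance each $\Pi_{q,L}$ until it has evaluated $G$ exactly $\lfloor k/(qL)^2\rfloor$ times.\;
\end{algorithm2e}

\begin{remark}\label{affine}
As in AA, every evaluation point is an affine combination of $u_0$ and earlier values of $G$. Here the coefficients are fixed in advance, so the algorithm commutes with invertible affine changes of variables. The first $k$ rounds of the main loop use at most $k$ evaluations, and a step of level $l$ uses $\tau^2N^l$.
\end{remark}

\subsection{Stability under displaced and inexact gradients}\label{sec21}
In this subsection $\ip\cdot\cdot$ is any inner product, with norm $|\cdot|$. Gradients, conjugates and proximal mappings refer to it. We take $q$ larger than a suitable absolute constant and put $\delta=q^{-3}$.

\begin{assumption}\label{model}
There are $f:\R^n\to\R$ and $\Psi:\R^n\to\R^n$ such that
\begin{itemize}
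\item[(i)] $f$ is convex, $\nabla f$ is $1$-Lipschitz, and $\Psi-\id$ is $\delta$-Lipschitz;
\item[(ii)] $|Y(u)-\nabla f(\Psi(u))|\le\delta|\nabla f(\Psi(u))|$ for all $u$.
\end{itemize}
\end{assumption}

Nothing else about $Y$ is used in this subsection. For $t>0$, associate with each $u$ the vectors
\[
g=\nabla f(\Psi(u)),\qquad y=\Psi(u)+tg,\qquad v=u+tg .
\]
The mapping $u\mapsto y$ is a bijection. By the monotonicity of $\nabla f$, differences satisfy
\begin{equation}\label{ref}
|\Delta u|\le2|\Delta y|,\qquad t|\Delta g|\le|\Delta y|,\qquad|\Delta v-\Delta y|\le2\delta|\Delta y| .
\end{equation}
Hence $y\mapsto v$ is also a bijection, and $|\Delta y|\le2|\Delta v|$. We denote by $P_t(v)$ the unique $u$ with $u+t\nabla f(\Psi(u))=v$.

A call $\Rec_l(v,u)$ evaluates $Y$ at $N^l$ points. It returns an average $\bar Y=\sum_k\lambda_kY_k$ of the values, where the $\lambda_k$ are products of the numbers $\alpha_i:=a_i/A_N$ and sum to one. Write $Y_k=g_k+e_k$, where $g_k$ is the value of $\nabla f\circ\Psi$ at the $k$th point. Means and variances are taken with the weights $\lambda_k$; for instance, $\Var(Y)=\sum_k\lambda_k|Y_k-\bar Y|^2$. With $t=t_l$, define
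\begin{gather*}
u^\circ=P_t(v-t\bar e),\qquad x^\circ=\Psi(u^\circ),\qquad g^\circ=\nabla f(x^\circ),\qquad D=|u-u^\circ|,\\
\E=f^*(\bar g)-f^*(g^\circ)-\ip{x^\circ}{\bar g-g^\circ}+\tfrac t2|\bar g-g^\circ|^2\ \ge\ \tfrac t2|\bar g-g^\circ|^2 .
\end{gather*}
The mean error is thus absorbed into the reference point $u^\circ$. Each level will be charged only for the variation of the error at that level, and these variations add up to $\Var(e)$.

\begin{lemma}\label{variance}
Suppose that Assumption~\ref{model}-(i) holds. For arbitrary errors $e_k$, every call of level $l$ satisfies
\begin{equation}\label{inv}
\Var(Y)+q^3\,\E/t_l\le q^4\Var(e)+D^2/t_l^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $l=0$ the variances vanish. Since $\Psi(u)\in\partial f^*(\bar g)$, we have $\E\le(1+t_0/2)|\Psi(u)-x^\circ|^2\le4D^2$, which is \eqref{inv}. Now let $l\ge1$ and put $t=t_{l-1}$, so that $t_l=qt$. Assume \eqref{inv} for the $N$ inner calls, whose quantities carry the subscript $i$.

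\textbf{Step 1:} Centering. Put
\begin{gather*}
v^\circ=u^\circ+t(g^\circ+\bar e),\qquad \xi_i=v_i-v^\circ,\qquad \hat z_i=z_i-v^\circ,\qquad \hat w_i=w_i-v^\circ,\\
\gamma_i=\bar g_i-g^\circ,\qquad d_i=\bar e_i-\bar e,\qquad V=\sum\nolimits_i\alpha_i|d_i|^2,\qquad \bar\E=\sum\nolimits_i\alpha_i\E_i .
\end{gather*}
Note that $\sum_i\alpha_id_i=0$. Since $v=v^\circ+(q-1)t(g^\circ+\bar e)$, the recursion gives
\begin{equation}\label{centered}
|\hat z_0|\le D,\qquad B_i\hat z_i=B_{i-1}\hat z_{i-1}-ta_i(\gamma_i+d_i),\qquad u^i-u^\circ=\frac q{q-1}\xi_i .
\end{equation}
Let $y^\circ=x^\circ+tg^\circ$ and $\xi_i'=x_i^\circ+tg_i^\circ-y^\circ$. We have $u^\circ=P_t(v^\circ-t\bar e)$ and $u_i^\circ=P_t(v_i-t\bar e_i)$, and the two arguments differ by $\xi_i-td_i$. Therefore \eqref{ref} and \eqref{centered} yield
\begin{equation}\label{shift}
|\xi_i'-\xi_i|\lesssim\delta|\xi_i|+t|d_i|,\qquad D_i+t|g_i^\circ-g^\circ|\lesssim|\xi_i|+t|d_i| .
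\end{equation}

Let $f_t(y)=\min_x\{f(x)+|x-y|^2/(2t)\}$ and $\psi(\xi)=f_t(y^\circ+\xi)-f_t(y^\circ)-\ip{g^\circ}\xi$. The function $\psi$ is convex and nonnegative, $\nabla\psi$ is $1/t$-Lipschitz, and
\[
\psi^*(\gamma)=f^*(g^\circ+\gamma)-f^*(g^\circ)-\ip{x^\circ}\gamma+\tfrac t2|\gamma|^2\ge0 .
\]
Define $\Gamma_i(\xi)=\psi(\xi)+\psi^*(\gamma_i)-\ip\xi{\gamma_i}$ and $\bar\gamma=\sum_i\alpha_i\gamma_i$. Then
\begin{equation}\label{gaps}
\E_i=\Gamma_i(\xi_i'),\qquad \E=\psi^*(\bar\gamma)+\tfrac12(q-1)t|\bar\gamma|^2 .
\end{equation}
Since $\Gamma_i\ge0$ has a $1/t$-Lipschitz gradient, $|\nabla\Gamma_i|^2\le2\Gamma_i/t$. Consequently
\begin{equation}\label{move}
\Gamma_i(\xi)\le2\Gamma_i(\xi')+|\xi-\xi'|^2/t\qquad\text{for all }\xi,\xi'.
\end{equation}

\textbf{Step 2:} An energy estimate. Write $\psi(\hat w_i)=\ip{\gamma_i}{\hat w_i}-\psi^*(\gamma_i)+\Gamma_i(\hat w_i)$, and note that $\hat w_i-\xi_i=(a_i/A_i)(\hat z_i-\hat z_{i-1})$. By \eqref{move}, $\Gamma_i(\hat w_{i-1})\ge0$ and $2a_i^2=A_iB_{i-1}$,
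\[
tA_i\psi(\hat w_i)\le tA_{i-1}\psi(\hat w_{i-1})+ta_i\ip{\gamma_i}{\hat z_i}-ta_i\psi^*(\gamma_i)+2tA_i\Gamma_i(\xi_i)+\tfrac12B_{i-1}|\hat z_i-\hat z_{i-1}|^2 .
\]
By \eqref{centered},
\[
ta_i\ip{\gamma_i+d_i}{\hat z_i}=\tfrac12B_{i-1}\big(|\hat z_{i-1}|^2-|\hat z_i-\hat z_{i-1}|^2\big)-\tfrac12B_i|\hat z_i|^2-\frac{a_i|\hat z_i|^2}{2(q-1)} .
\]
We combine these two relations with
\[
-t\ip{d_i}{\hat z_i}\le\frac{|\hat z_i|^2}{2(q-1)}+\frac q2t^2|d_i|^2,\qquad
t\,\Gamma_i(\xi_i)\lesssim t\E_i+\delta^2|\xi_i|^2+t^2|d_i|^2,
\]
the latter following from \eqref{shift}--\eqref{move}. Summing over $i\le j$, and using \eqref{coef} and $\psi\ge0$, we obtain for $0\le j\le N$
\begin{equation}\label{energy}
\tfrac12B_j|\hat z_j|^2+t\sum_{i\le j}a_i\psi^*(\gamma_i)\le Z_j:=\tfrac12D^2+C\sum_{i\le j}a_i\big(\sqrt q\,t\E_i+qt^2|d_i|^2+\sqrt q\,\delta^2|\xi_i|^2\big),
\end{equation}
where $C$ is absolute. Next, $A_i\xi_i=\sum_{1\le j<i}a_j\hat z_j+a_i\hat z_{i-1}$. By convexity, \eqref{energy} and \eqref{coef},
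\[
a_i|\xi_i|^2\le A_i|\xi_i|^2\le2Z_N\sum\nolimits_{j\le i}a_j/B_{j-1}\le2N\sqrt q\,Z_N .
\]
Thus $\sum_ia_i|\xi_i|^2\le q^2Z_N$ for large $q$, and the terms containing $\delta^2$ contribute at most $Z_N/2$ to $Z_N$. For $W:=Z_N/(A_Nt^2)$ we conclude that
\begin{equation}\label{W}
\sum\nolimits_i\alpha_i|\xi_i|^2\le q^2t^2W,\qquad W\lesssim\frac{D^2}{q^5t^2}+\sqrt q\,\frac{\bar\E}t+qV .
\end{equation}

\textbf{Step 3:} Closing the induction. Summing \eqref{centered} gives $tA_N\bar\gamma=\hat z_0-B_N\hat z_N$. Hence $t^2A_N^2|\bar\gamma|^2\lesssim B_NZ_N\lesssim A_NZ_N/q$. Together with \eqref{gaps}, \eqref{energy} and the convexity of $\psi^*$, this shows that $\E\lesssim tW$. Moreover, $|\gamma_i|\le|g_i^\circ-g^\circ|+\sqrt{2\E_i/t}$, so \eqref{shift} and \eqref{W} give
\[
\sum\nolimits_i\alpha_i\big(|\gamma_i+d_i|^2+D_i^2/t^2\big)\lesssim q^2W+V+\bar\E/t .
\]
Finally, the variances decompose as
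\[
\Var(Y)\le\sum\nolimits_i\alpha_i\big(\Var_i(Y)+|\gamma_i+d_i|^2\big),\qquad\Var(e)=\sum\nolimits_i\alpha_i\Var_i(e)+V .
\]
The induction hypothesis now yields, with an absolute constant $C'$,
\[
\Var(Y)+q^3\frac{\E}{qt}\le q^4\big(\Var(e)-V\big)-q^3\frac{\bar\E}t+C'\Big(\frac{D^2}{q^3t^2}+q^{5/2}\frac{\bar\E}t+q^3V\Big).
\]
For large $q$ the right-hand side is at most $q^4\Var(e)+D^2/(qt)^2$.
\end{proof}

The constants in \eqref{inv} do not depend on $l$. This allows one fixed $\delta$ to serve for all levels.

\begin{proposition}\label{modelstep}
Suppose that Assumption~\ref{model} holds. Consider a step of level $l$ from $u$ to $u^+$, and put $x=\Psi(u)$ and $s=|x-\prox_{t_lf}(x)|$. There is an absolute constant $C_0\ge2$ such that
\begin{itemize}
\item[(i)] $|\Psi(u^+)-\prox_{t_lf}(x)|\le s/q$;
\item[(ii)] every point at which $Y$ is evaluated lies within $8C_0^ls$ of $u$;
\item[(iii)] one of these points $w$ satisfies $|\nabla f(\Psi(w))|\lesssim s/t_l$.
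\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Step 1:} Accuracy of an arbitrary call $\Rec_l(v,u)$. Put
\[
t=t_l,\qquad u^\star=P_t(v),\qquad g^\star=(v-u^\star)/t,\qquad S=|u-u^\star|+|v-u^\star|,\qquad \sigma^2=\sum\nolimits_k\lambda_k|g_k|^2 .
\]
Assumption~\ref{model}-(ii) gives $\Var(e)+|\bar e|^2\le\delta^2\sigma^2$, and then \eqref{ref} gives $|u^\circ-u^\star|+t|g^\circ-g^\star|\lesssim t\delta\sigma$. The right-hand side of \eqref{inv} is therefore $\lesssim q^{-2}\sigma^2+S^2/t^2$. It follows that
\[
\sigma^2=\Var(g)+|\bar g|^2\lesssim\Var(Y)+\Var(e)+|g^\circ|^2+\E/t\lesssim q^{-2}\sigma^2+S^2/t^2 .
\]
For large $q$ we can absorb $q^{-2}\sigma^2$. Inserting the result in \eqref{inv}, we obtain
\begin{equation}\label{acc}
t\sigma+D+t|g^\circ|\lesssim S,\qquad t|\bar e|\lesssim\delta S,\qquad t\E\lesssim q^{-3}S^2,\qquad t|\bar Y-g^\star|\lesssim q^{-3/2}S .
\end{equation}

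\textbf{Step 2:} Size of the inner calls. We return to the notation in the proof of Lemma~\ref{variance}, with $t=t_{l-1}$, and put $X=\max_i|\xi_i|$. By \eqref{ref}, \eqref{centered} and \eqref{acc}, the points $u^i$, $v_i$ and $P_t(v_i)$ are at distance $\lesssim X+S$ from $u^\circ$. Hence $S_i\lesssim X+S$. Applying \eqref{acc} to the inner calls gives $t\E_i\lesssim q^{-3}(X+S)^2$ and $t|d_i|\lesssim\delta(X+S)$. Since $B_j\ge1$ and $A_j\le qB_j$, \eqref{energy} shows that
\[
|\hat z_j|^2\lesssim S^2+q^{-3/2}(X+S)^2 .
\]
Each $\xi_i$ is a convex combination of the $\hat z_j$, so $X\lesssim S$ for large $q$. Thus $S_i\le C_0S$ and $|u^i-u|\le C_0S$ with an absolute $C_0\ge2$. By iteration, all evaluation points lie within $2C_0^lS$ of $u$.

\textbf{Step 3:} The case $v=u$, with $t=t_l$. We have $\Psi(u^\star)=\prox_{tf}(y)$ for $y=\Psi(u^\star)+u-u^\star$, and $|y-x|\le\delta|u-u^\star|$. Hence $|\Psi(u^\star)-\prox_{tf}(x)|\le\delta|u-u^\star|$, which implies $|u-u^\star|\le2s$ and $S\le4s$. Since $u^+-u^\star=t(g^\star-\bar Y)$, claims (i) and (iii) follow from \eqref{acc}. Claim (ii) follows from Step 2.
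\end{proof}

\subsection{Local approximation of a proximal step}\label{sec22}
We now specify the class of mappings. Write $D_h(y,x)=h(y)-h(x)-\nabla h(x)^\top(y-x)$.

\begin{assumption}\label{class}
We have $G=\Phi^{-1}\circ T\circ\Phi$, and the following conditions hold for some $K\ge1$.
\begin{itemize}
\item[(i)] $T(x)=\argmin_y\{\nabla p(x)^\top y+r(y)+D_h(y,x)\}$. Here $h\in C^2(\R^n)$ satisfies $K^{-1}I\preceq\nabla^2h\preceq KI$, the function $p$ is differentiable, $p$ and $h-p$ are convex, and $r$ is proper, closed and convex. The set $X^*$ of minimizers of $\varphi:=p+r$ is nonempty.
\item[(ii)] $\Phi$ is a bijection of $\R^n$, and both $\Phi$ and $\Phi^{-1}$ are $K$-Lipschitz.
\item[(iii)] $\Phi$ is differentiable, and $\Phi'$ and $\nabla^2h$ are uniformly continuous in the operator norm, with modulus of continuity $\omega$.
\end{itemize}
\end{assumption}

\begin{remark}
The step size is absorbed in $p$ and $r$. For $h=\frac12\|\cdot\|^2$, condition (i) covers gradient and proximal gradient steps with step size at most the inverse Lipschitz constant, as well as proximal point steps. Other kernels give mirror descent and its composite version. Kernels with unbounded Hessian, such as the entropy, are not covered.
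\end{remark}

The fixed points of $T$ are the points of $X^*$. We normalize $\min\varphi=0$ and use the standard descent inequality \cite{BBT}
\begin{equation}\label{three}
\varphi(Ty)\le\varphi(z)+D_h(z,y)-D_h(z,Ty)\qquad\text{for all }y,z .
\end{equation}
Taking $z=x^*\in X^*$ and $z=y$ shows that, for $k\ge1$,
\begin{equation}\label{picard}
D_h(x^*,T^kx)\le D_h(x^*,x),\quad\ \varphi(T^kx)\le\frac{D_h(x^*,x)}k,\quad\ \min_{j<2k}D_h(T^jx,T^{j+1}x)\le\frac{D_h(x^*,x)}{k^2}.
\end{equation}
In particular, under (i) and (ii) alone, the best residual of the Picard iteration is $O(k^{-1})$.

From now on $C_K$ denotes constants that depend only on $K$. Let $\|y\|_x^2=y^\top\nabla^2h(x)y$, and define
\begin{equation}\label{H}
\vartheta_l=\tau(1+t_l),\qquad H_l(x)=\min_z\Big\{\varphi(z)+\frac{\|z-x\|_x^2}{2\vartheta_l}\Big\}.
\end{equation}

\begin{proposition}\label{local}
Suppose that Assumption~\ref{class} holds and that $q$ exceeds an absolute constant. There is $\rho\in(0,1)$, depending only on $q$, $K$ and $\omega$, with the following property. Consider a step of level $l\ge5$ from $u$ to $u^+$. Put $x=\Phi(u)$ and $x^+=\Phi(u^+)$, let $\pi$ be the minimizer in \eqref{H}, and suppose that $s:=\|x-\pi\|_x\le\rho C_0^{-l}$. Then
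\begin{equation}\label{localeq}
\|x^+-\pi\|_x\le\frac{2s}q,\qquad D_h(x^*,x^+)-D_h(x^*,x)\lesssim\frac sq\|x-x^*\|_x\quad\text{for all }x^*\in X^* .
\end{equation}
Moreover, the step evaluates $G$ at a point $w$ with $\|F(w)\|\le C_Ks/t_l$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} Normalization. We use the inner product of $|\cdot|:=\|\cdot\|_x$. By Remark~\ref{affine} we may change the variables of $G$ affinely so that $u=x$, $\Phi(x)=x$ and $\Phi'(x)=I$. This changes all norms by factors of at most $C_K$. Let $\delta_1\le\delta$ be a small number, to be chosen in terms of $q$ and $K$. By Assumption~\ref{class}-(iii), both $\Phi-\id$ and $\nabla h-\id$ are $\delta_1$-Lipschitz on a closed ball $\mathcal B$ about $x$, whose radius $\rho_1$ depends only on $\delta_1$, $K$ and $\omega$. Define
\[
\Psi(w)=w+(\Phi-\id)(\mathrm{proj}_{\mathcal B}\,w),\qquad f(y)=\min_z\{\tau\varphi(z)+\tfrac12|z-y|^2\}.
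\]
Then $\Psi=\Phi$ on $\mathcal B$, $\nabla f=\id-\prox_{\tau\varphi}$, and Assumption~\ref{model}-(i) holds.

\textbf{Step 2:} Accuracy of $Y$. Let $|w-x|\le\rho_1/4$ and $y=\Phi(w)$, and suppose that $\sigma:=|\nabla f(y)|\le\rho_1/C_K$ with $C_K$ large enough. We claim that
\begin{equation}\label{Yacc}
|Y(w)-\nabla f(y)|\le\delta\sigma,\qquad|F(w)|\le C_K\sigma .
\end{equation}
Put $z=\prox_{\tau\varphi}(y)$ and $b=(y-z)/\tau\in\partial\varphi(z)$. Let $\tilde u_j$ be the sequence \eqref{Y} started at $w$, and let $y_j=\Phi(\tilde u_j)$. Suppose that $|y_j-z|\le2\sigma$, which holds for $j=0$. By \eqref{three},
\[
D_h(z,Ty_j)+\ip b{Ty_j-z}\le D_h(z,y_j).
\]
The global bounds on $\nabla^2h$ first give $|Ty_j-z|\le C_K\sigma$. For $j=0$ this proves the second claim. It also shows that $z$, $y_j$, $Ty_j$, $G(\tilde u_j)$ and $\tilde u_{j+1}$ lie in $\mathcal B$. On $\mathcal B$, the function $D_h$ is within a factor $1\pm\delta_1$ of half the squared distance. The same inequality therefore gives
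\[
|Ty_j-z+b|^2\le|y_j-z|^2+\sigma^2/\tau^2+C_K\delta_1\sigma^2 .
\]
Put $\theta=\tau/(1+\tau)$. Since $\Phi-\id$ is $\delta_1$-Lipschitz on $\mathcal B$, the point $y_{j+1}$ is within $C_K\delta_1\sigma$ of
\[
(1-\theta)y+\theta Ty_j=z+\theta(Ty_j-z+b).
\]
If $\delta_1$ is small enough, we obtain $|y_{j+1}-z|^2\le\theta|y_j-z|^2+2\sigma^2/\tau^2$. By induction,
\[
|y_j-z|^2\le(\theta^j+4/\tau)\sigma^2\le4\sigma^2\qquad\text{for all }j .
\]
In particular $|y_{\tau^2}-z|\le\sqrt5\,q^{-7/2}\sigma$. The vector $Y(w)$ is within $C_K\delta_1\sigma$ of $y-y_{\tau^2}$, and $\nabla f(y)=y-z$. This proves \eqref{Yacc} for large $q$ and small $\delta_1$.

\textbf{Step 3:} Application of Proposition~\ref{modelstep}. Replace $Y$ by $\nabla f\circ\Psi$ at all points not covered by Step 2. Assumption~\ref{model} then holds. With $t=t_l\ge q$, composing the two Moreau envelopes gives
\[
\prox_{tf}(x)=x+\frac t{1+t}(\pi-x).
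\]
Hence $|x-\prox_{tf}(x)|\le s$ and $|\nabla f(x)|\le2s$. By Proposition~\ref{modelstep}-(ii), the modified $Y$ is evaluated only at points $w$ with $|w-x|\le8C_0^ls$, and so $|\nabla f(\Psi(w))|\le18C_0^ls$. If $\rho$ is small enough, Step 2 covers all these points, and the modified step coincides with the actual one. Proposition~\ref{modelstep}-(i) then gives $u^+\in\mathcal B$ and $|x^+-\pi|\le2s/q$. The residual bound follows from Proposition~\ref{modelstep}-(iii) and \eqref{Yacc}. Finally,
\[
D_h(x^*,x^+)-D_h(x^*,x)\le\ip{\nabla h(x)-\nabla h(x^+)}{x^*-x^+}.
\]
The two vectors on the right are within $3s/q$ of $x-\pi$ and $x^*-\pi$, respectively. We have $\ip{x-\pi}{x^*-\pi}\le0$, and thus $s\le|x-x^*|$ and $|\pi-x^*|\le|x-x^*|$. This proves \eqref{localeq}.
\end{proof}

\subsection{Global convergence rates}\label{sec23}
For linear convergence we use an error bound.

\begin{assumption}\label{EB}
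There is $\mu\in(0,1]$ such that $\|F(u)\|\ge\mu\min\{1,\dist(u,\Fix G)\}$ for all $u$.
\end{assumption}

This holds with $\mu=1-c$ if $G$ is a contraction with factor $c$, and with $\mu=(1-c)/K^2$ if $T$ is.

\begin{theorem}\label{main}
Suppose that Assumption~\ref{class} holds and that $\dist(u_0,\Fix G)\le R$. Let $\varepsilon_k$ be the smallest value of $\|F\|$ among the first $k$ points at which Algorithm~\ref{alg} evaluates $G$. For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, $K$, $\omega$ and $R$, such that
\[
\varepsilon_k\le C\,k^{-2+\eta}\qquad\text{for all }k\ge1 .
\]
If Assumption~\ref{EB} also holds, then
\[
\varepsilon_k\le C\exp\big(-\mu^{1/2+\eta}\,k/C\big)\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
Fix $q$ large in terms of $\eta$ and $K$. In this proof $C$ may depend on $\eta$, $K$, $\omega$ and $R$. Choose $x^*\in X^*$ with $\|x^*-\Phi(u_0)\|\le KR$, and put $U(x)=D_h(x^*,x)$. We follow the points $x=\Phi(u)$ of one process $\Pi_{q,L}$.

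\textbf{Step 1:} One step of level $l$. Suppose that
\[
0<H:=H_l(x)\le\Delta_l:=\frac{\rho^2C_0^{-2l}}{2\vartheta_l}.
\]
(If $H=0$, the process is at a fixed point and stays there.) Then $s\le\sqrt{2\vartheta_lH}\le\rho C_0^{-l}$, so Proposition~\ref{local} applies. Use $z=\pi$ in the definition of $H^+:=H_l(x^+)$. Since $\|\cdot\|_{x^+}\le K\|\cdot\|_x$, for $q\ge3K$ we obtain
\begin{equation}\label{descent}
H^+\le H-\frac{s^2}{4\vartheta_l},\qquad H\le\frac s{\vartheta_l}\|x-x^*\|_x .
\end{equation}
The second inequality holds for every minimizer $x^*$. It expresses the convexity of the Moreau envelope of $\varphi$ in the fixed norm $\|\cdot\|_x$. Since $\|x-x^*\|_x^2\le2K^2U(x)$, \eqref{descent} implies
\begin{equation}\label{two}
s\|x-x^*\|_x\le8K^2U(x)\Big(1-\frac{H^+}H\Big),\qquad H^+\le H-\frac{\vartheta_lH^2}{8K^2U(x)} .
\end{equation}
By \eqref{localeq} and the first of these bounds, $U(x^+)\le U(x)\big(1+\beta(1-H^+/H)\big)$, where $\beta$ is an absolute multiple of $K^2/q$. As $1+\beta(1-\zeta)\le\zeta^{-\beta}$ for $\zeta\in(0,1]$, the product $UH^\beta$ does not increase. It does not increase when the level is raised either, because $H_{l+1}\le H_l$.

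\textbf{Step 2:} Reaching level $L$. We show that $H_l\le\Delta_l$ at the start of each level $l\le L$, provided that $L\ge L_0$, where $L_0$ depends only on $\eta$, $K$, $\omega$ and $R$. After the Picard steps, \eqref{picard} gives $U\le C$ and $H_5\le\varphi\le C/M\le\Delta_5\le1$ for large $L$. Hence $U\le CH^{-\beta}$ for as long as Step 1 applies. While $H\ge\Delta_{l+1}$, each step of level $l$ increases $1/H$ by at least $\vartheta_l\Delta_{l+1}^\beta/C$, by \eqref{two}. The number of steps needed to reach $H\le\Delta_{l+1}$ is therefore at most
\[
1+\frac C{\vartheta_l\Delta_{l+1}^{1+\beta}}\le C\,C_0^{2l}(C_0^2q)^{\beta l}\le C(2C_0^2)^L,
\]
where $q$ is taken so large that $(C_0^2q)^\beta\le2$. We also take $\log q\ge3C_0^2$. Then $M$ exceeds this number for $L\ge L_0$, and the claim follows by induction on $l$.

\textbf{Step 3:} The first bound. By \eqref{coef}, we may assume $N\lceil\log q\rceil\le q^{1/2+\eta/8}$. The process $\Pi_{q,L}$ completes its $j$th step of level $L$ within $CjMN^L$ of its own evaluations. It receives a share $(qL)^{-2}$ of the rounds, so this happens within
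\begin{equation}\label{cost}
Cj\,q^{(1/2+\eta/4)L}
\end{equation}
evaluations of Algorithm~\ref{alg}. Let $L\ge L_0$. By Proposition~\ref{local}, the first step of level $L$ finds a residual of at most $Cq^{-L}$. Choosing $L$ as large as \eqref{cost} permits gives $\varepsilon_k\le Ck^{-2/(1+\eta/2)}\le Ck^{-2+\eta}$ for $k\ge C$. For smaller $k$ we use $\varepsilon_k\le\|F(u_0)\|\le C$, which follows from \eqref{picard}.

\textbf{Step 4:} The second bound. Consider a step of level $L\ge L_0$. In the inner product of $\|\cdot\|_x$, the vector $(x-\pi)/\vartheta_L$ is a subgradient of $\varphi$ at $\pi$. Thus \eqref{three} with $y=z=\pi$ gives $\|\pi-T\pi\|\le C_Ks/\vartheta_L$. Assumption~\ref{EB}, applied at $\Phi^{-1}(\pi)$, yields
\[
\mu\min\{1,\dist(\pi,X^*)\}\le C_Ks/\vartheta_L .
\]
Let $L\ge L_0$ be the smallest index with $\mu\vartheta_L\ge C_K$, so that $q^L\le C/\mu$. Since $s<1$, we obtain $\dist(\pi,X^*)\le s$. Applying \eqref{descent} with a minimizer nearest to $\pi$ gives $H\le2\sqrt Ks^2/\vartheta_L$, and hence
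\[
H^+\le\Big(1-\frac1{8\sqrt K}\Big)H .
\]
Since $s\le\sqrt{2\vartheta_LH}$, the $j$th step of level $L$ finds a residual of at most $Ce^{-j/C}$. By \eqref{cost}, this takes at most $Cj\mu^{-1/2-\eta}$ evaluations.
\end{proof}

\begin{remark}
The exponents $2$ and $1/2$ cannot be improved by deterministic methods, uniformly in $n$. This is already so for gradient steps on convex quadratics with $\Phi=\id$ \cite{Nem}. For a contraction satisfying Assumption~\ref{class}, Theorem~\ref{main} replaces the factor $c$ by $\exp(-(1-c)^{1/2+\eta}/C)$, in a bound that holds from the first evaluation. Giving every second evaluation to GlobAA($m$) preserves both this bound and the behavior of that method, at twice the cost.
\end{remark}

\section{A non-acceleration example for bi-Lipschitz coordinates}\label{sec3}
The Picard rate in \eqref{picard} does not involve $\omega$. We now show that any faster deterministic rate must involve it. A deterministic method starts at $u_0=0$ and chooses each evaluation point $u_k$ as an arbitrary function of $G(u_0),\dots,G(u_{k-1})$. Rejected trial points count as evaluations.

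\begin{theorem}\label{lower}
Let $K>1$, $a=\frac15e^{-2\pi/(K-1)}$ and $0<\varepsilon\le a$. For every deterministic method there is a mapping $G:\R^2\to\R^2$ such that
\begin{itemize}
\item[(i)] Assumption~\ref{class}-(i) and (ii) hold, with $h=\frac12\|\cdot\|^2$, $r=0$ and a $C^\infty$ diffeomorphism $\Phi$;
\item[(ii)] $\dist(u_0,\Fix G)\le K$, and Assumption~\ref{EB} holds with $\mu=\varepsilon/K^2$;
\item[(iii)] $\|F(u_k)\|=\varepsilon$ at each of the first $\lfloor a/\varepsilon\rfloor$ evaluation points.
\end{itemize}
\end{theorem}

\begin{proof}
Put $J=\lfloor a/\varepsilon\rfloor$, $\ell=2\pi/(K-1)$ and $e_1=(1,0)^\top$. Run the method on the translation $u\mapsto u+\varepsilon e_1$, and let $u_0,\dots,u_{J-1}$ be its evaluation points. We construct $G$ satisfying (i) and (ii) that agrees with this translation at all of them. The method then chooses the same points for $G$, which proves (iii).

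\textbf{Step 1:} Growing discs. Start with the closed discs of radius $\varepsilon$ about the $u_k$. Whenever two discs meet, replace them by one disc that contains both and whose radius is the sum of their radii. When the discs are disjoint, multiply all radii by a common increasing factor until two of them touch, and merge again. Stop when the product of the factors reaches $e^\ell$.

There are finitely many growth phases $j=1,\dots,P$. Phase $j$ enlarges a disjoint family $\mathcal D_j$ by a factor $e^{\ell_j}>1$ to a family $\mathcal D_j'$ with disjoint interiors, and $\sum_j\ell_j=\ell$. For $j<P$, every disc of $\mathcal D_j'$ lies in a disc of $\mathcal D_{j+1}$. The final family $\mathcal D_P'$ has at most $J$ discs, of total radius $J\varepsilon e^\ell$. Since $2J\varepsilon(e^\ell+1)\le4/5$, there is $b\in[0,1]$ such that the line $\{x_1=b\}$ has distance greater than $\varepsilon$ from all final discs.

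\textbf{Step 2:} The coordinates. Choose a smooth function $\theta_j$ that equals $\pi\ell_j/\ell$ near $(-\infty,0]$, vanishes near $[\ell_j,\infty)$, and satisfies $|\theta_j'|\le2\pi/\ell=K-1$. Identify $\R^2$ with $\mathbb C$. For each disc of $\mathcal D_j$ to the right of the line, with center $z$ and radius $\varrho$, define on the corresponding enlarged disc
\[
\Theta_j(x)=z+\exp\big(\mathrm i\,\theta_j(\log(\|x-z\|/\varrho))\big)\,(x-z),\qquad\Theta_j(z)=z .
\]
Let $\Theta_j$ be the identity elsewhere, and put $\Phi=\Theta_P\circ\dots\circ\Theta_1$.

Each $\Theta_j$ is a smooth diffeomorphism. It preserves the discs of $\mathcal D_j$ and $\mathcal D_j'$, and it is a rigid motion on each disc of $\mathcal D_j$. Its Jacobian is a rotation times a shear of size at most $K-1$, so this matrix and its inverse have norm at most $K$. Outside the final discs, $\Phi$ is the identity. For any other $x$, let $j$ be the first index for which $x$ lies in a disc of $\mathcal D_j'$. The mappings $\Theta_i$ with $i<j$ are the identity near $x$. Those with $i>j$ are applied at points of discs of $\mathcal D_i$, where their Jacobians are rotations. Thus $\Phi'(x)$ is a rotation times $\Theta_j'(x)$. It follows that $\Phi$ and $\Phi^{-1}$ are $K$-Lipschitz.

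On an initial disc to the left of the line, $\Phi$ is the identity. On an initial disc to the right, it is a rigid motion with rotation angle $\sum_j\pi\ell_j/\ell=\pi$, and the image stays in the same final disc.

\textbf{Step 3:} The mapping. Let $p$ be the convex function of $x_1$ whose gradient is
\[
\nabla p(x)=\max\{-\varepsilon,\min\{\varepsilon,x_1-b\}\}\,e_1 .
\]
This gradient is $1$-Lipschitz. Put $T=\id-\nabla p$ and $G=\Phi^{-1}\circ T\circ\Phi$. If $u_k$ is to the right of the line, then
\[
T(\Phi(u_k))=\Phi(u_k)-\varepsilon e_1=\Phi(u_k+\varepsilon e_1).
\]
If it is to the left, then $T(\Phi(u_k))=u_k+\varepsilon e_1=\Phi(u_k+\varepsilon e_1)$. In both cases $G(u_k)=u_k+\varepsilon e_1$.

Finally, $X^*$ is the line $\{x_1=b\}$. The point $u_0=0$ lies to its left, so $\dist(\Phi(u_0),X^*)=b\le1$. Also $\|x-Tx\|\ge\varepsilon\min\{1,\dist(x,X^*)\}$. Since $\Phi$ and $\Phi^{-1}$ are $K$-Lipschitz, (ii) follows.
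\end{proof}

\begin{remark}
Together with \eqref{picard}, Theorem~\ref{lower} shows that $k^{-1}$ is the optimal deterministic order under Assumption~\ref{class}-(i) and (ii), for every $K>1$. Under Assumption~\ref{EB}, order $1/\mu$ evaluations may be needed before the residual decreases at all. The example satisfies the error bound but is not a strict contraction. The argument does not apply to randomized methods.
\end{remark}

\section{Conclusion}
A convex Bregman proximal gradient iteration with a well-conditioned kernel can be accelerated globally from its values alone, in unknown bi-Lipschitz coordinates, provided that the Jacobian of the coordinates and the Hessian of the kernel are uniformly continuous. The exponents are then arbitrarily close to the optimal ones for known coordinates. Under bi-Lipschitz bounds alone, the order of the Picard iteration is optimal among deterministic methods. These are complexity results: the constants in Algorithm~\ref{alg} are very large, and we make no claim about its practical speed. We do not know whether randomization gives a polynomial speed-up for general bi-Lipschitz coordinates.

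\end{document}
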